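\documentclass[authoryear]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\begin{frontmatter}

\title{An application of Plancherel's identity for estimating probability
densities of function derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Gurumoorthy, Rangarajan and Banerjee,
which recovers the probability density of the derivative of a function $S$
from the power spectrum of $\exp(iS/\tau)$ as $\tau\rightarrow0$. The domain
is cut in two at a level of $S'$. One part is bounded by Plancherel's
identity and the other by a single integration by parts. The proof uses
neither the stationary phase approximation nor a continuity theorem for
characteristic functions, and it takes no limit under an integral sign. Two
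continuous derivatives of $S$ suffice.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The distribution of the derivative of a function can be estimated without
differentiating the function. Let $S$ be a real function on a closed, bounded
interval $\Omega$, let $X$ be uniformly distributed on $\Omega$, and let $P$
be the density of $Y=S'(X)$. Write $P_{\tau}$ for the normalized power
spectrum of the wave function $\phi=\exp(iS/\tau)$. \citet{GRB11} proved that
\begin{equation}
\lim_{\tau\rightarrow0}\int_{u_{0}}^{u_{0}+\alpha}P_{\tau}(u)\,du
=\int_{u_{0}}^{u_{0}+\alpha}P(u)\,du
\label{eq:interval}
\end{equation}
for $u_{0}$ outside an explicit exceptional set and for small $\alpha$.
Dividing by $\alpha$ and letting $\alpha\rightarrow0$ then gives $P(u_{0})$.
Their proof expands the Fourier integral at each stationary point, squares
the expansion, and shows that the cross terms and remainders disappear on
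integration. Later work on higher dimensions \citep{GRC12} and on sampled
data \citep{GR14} follows the same plan.

The purpose of this paper is to prove their result, stated in full as
Theorem~\ref{thm:main}, by simpler means. Three points describe the proof.
\begin{itemize}
\item Only an \emph{upper bound} for the distribution function of $P_{\tau}$
is proved. The lower bound follows by symmetry, as the total mass is one.
\item The stationary points are never examined. They all lie in the part of
$\Omega$ to which Plancherel's identity is applied, so no cross terms and no
case distinctions arise.
\item Plancherel's identity, which is already needed to call $P_{\tau}$ a
probability density, is the only result used beyond one-variable calculus and
the triangle inequality.
\end{itemize}

\subsection{Earlier work from quantum mechanics}

In quantum mechanics $\phi$ is a WKB state and $P_{\tau}$ is its momentum
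density. The classical limit of such states was known before 2011, and for
much rougher phases: see \citet[Example~III.5]{LP93} and
\citet[Section~4.8]{Werner95}, and for a later account \citet{BGMP12}. In
signal processing the corresponding principle is called Woodward's theorem
\citep{BM69}. The method of Lions--Paul and Werner, specialized to the present
problem, gives the simplest earlier proof that we know. It is recalled in
Section~\ref{sec:charfunc} for comparison.

The ingredients of our proof are classical. The integration by parts is the
one that \citet{GRB11} use in their easy case, where there is no stationary
point. It is also the standard way, in scattering theory, to show that a wave
has little mass in a classically forbidden region
\citep[Section~XI.3]{RS79}. Obtaining lower bounds from upper bounds on
complements is familiar from the portmanteau theorem \citep{Billingsley99}.
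Our contribution is the observation that, after one cut of the domain, the
easy case and Plancherel's identity prove the whole theorem. We have not found
this proof in the literature.

\section{Existence of the density function}

Let $\Omega=[b_{1},b_{2}]$ have length $L>0$, and let $\mu$ denote Lebesgue
measure. Throughout, $S:\Omega\rightarrow\mathbb{R}$ is twice continuously
differentiable, with one-sided derivatives at the end points, and $s=S'$. This
is weaker than the hypothesis of \citet{GRB11}, who also require a third
derivative and $S''\neq0$ almost everywhere. In their notation, put
\begin{equation}
\mathcal{A}_{u}\equiv\{x\in\Omega:s(x)=u\},\qquad
\mathcal{C}\equiv\{s(x):s'(x)=0\}\cup\{s(b_{1}),s(b_{2})\}.
\end{equation}
The set $\mathcal{C}$ is a continuous image of a compact set, so its
complement is open. The distribution function of $Y=s(X)$ is
\begin{equation}
G(u)\equiv\frac{1}{L}\,\mu\left(\{x\in\Omega:s(x)\leq u\}\right).
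\end{equation}

\begin{lemma}{[}Density Lemma{]}\label{lem:density}
For $u\notin\mathcal{C}$ the set $\mathcal{A}_{u}$ is finite. On
$\mathbb{R}-\mathcal{C}$ the function $G$ is continuously differentiable, with
derivative
\begin{equation}
P(u)\equiv\frac{1}{L}\sum_{x\in\mathcal{A}_{u}}\frac{1}{|S''(x)|}.
\end{equation}
\end{lemma}
This is the usual change of variables formula for a density, and it does not
involve $\tau$. A proof is included in \ref{sec:appendix}.

\section{Equivalence of the gradient density and the power spectrum}

For $\tau>0$ and a finite union of intervals $E\subset\Omega$, define
\begin{equation}
F_{\tau}^{E}(u)\equiv\frac{1}{\sqrt{2\pi\tau L}}
\int_{E}e^{i(S(x)-ux)/\tau}\,dx.
\end{equation}
The normalized power spectrum and its distribution function are
\begin{equation}
P_{\tau}(u)\equiv\left|F_{\tau}^{\Omega}(u)\right|^{2},\qquad
G_{\tau}(c)\equiv\int_{-\infty}^{c}P_{\tau}(u)\,du.
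\end{equation}
Plancherel's identity \citep[Chapter~9]{Rudin87} states that
$\int|\hat{f}|^{2}=2\pi\int|f|^{2}$ for
$f\in L^{1}(\mathbb{R})\cap L^{2}(\mathbb{R})$, where
$\hat{f}(\xi)=\int f(x)e^{-i\xi x}dx$. Take $f=\phi$ on $E$ and $f=0$
elsewhere, and substitute $\xi=u/\tau$. This gives
\begin{equation}
\int_{-\infty}^{\infty}\left|F_{\tau}^{E}(u)\right|^{2}du=\frac{\mu(E)}{L}.
\label{eq:plancherel}
\end{equation}
In particular, $P_{\tau}$ has total mass one.

\begin{theorem}{[}\citealp{GRB11}{]}\label{thm:main}
Let $u_{0}\notin\mathcal{C}$. Then Equation~\ref{eq:interval} holds for all
sufficiently small $\alpha$ of either sign, and
\begin{equation}
\lim_{\alpha\rightarrow0}\frac{1}{\alpha}\lim_{\tau\rightarrow0}
\int_{u_{0}}^{u_{0}+\alpha}P_{\tau}(u)\,du=P(u_{0}).
\label{eq:main}
\end{equation}
\end{theorem}

\subsection{Brief exposition of the proof}

We ask how much power can lie at frequencies below $c$. Choose a level $v$
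slightly above $c$. The part of $\Omega$ where $s>v$ oscillates against every
frequency $u\leq c$, so it contributes almost nothing there. The part where
$s\leq v$ may have a complicated spectrum, but its \emph{total} power is
exactly $G(v)$. Hence the power below $c$ is at most $G(c)$ in the limit.
Likewise, the power above $c$ is at most $1-G(c)$. The two powers add up to
one, so both bounds are attained.

\subsection{Relation to the characteristic function proof}
\label{sec:charfunc}

This subsection describes the earlier semiclassical argument and is not used
in our proof. Extend $\phi$ by zero outside $\Omega$. The polarized form of
Plancherel's identity, followed by dominated convergence, gives
\begin{equation}
\int e^{i\omega u}P_{\tau}(u)\,du
=\frac{1}{L}\int\phi(x+\tau\omega)\overline{\phi(x)}\,dx
\longrightarrow\frac{1}{L}\int_{\Omega}e^{i\omega s(x)}\,dx.
\end{equation}
L\'evy's continuity theorem then shows that $G_{\tau}\rightarrow G$ at the
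continuity points of $G$, and Lemma~\ref{lem:density} completes the argument.

That proof is brief because L\'evy's theorem performs the passage from
exponentials to intervals. Written out, the passage needs either tightness,
Helly's selection theorem and the uniqueness theorem for characteristic
functions, or else smoothed indicators, Fourier inversion and a second use of
dominated convergence. The proof below estimates $G_{\tau}$ itself, so this
step does not occur.

\subsection{Formal proof}
\label{sec:proof}

Fix $c\notin\mathcal{C}$ and a level $v>c$ with $v\notin\mathcal{C}$. Since
$\mathcal{A}_{v}$ is finite, the set $E=\{x\in\Omega:s(x)>v\}$ is a disjoint
union of $n\leq|\mathcal{A}_{v}|+1$ intervals. Let $u\leq c$. On the closure
$[p,q]$ of each of these intervals we have $s-u\geq v-u\geq v-c>0$, and
integration by parts gives
\begin{equation}
\int_{p}^{q}e^{i(S-ux)/\tau}dx
=\frac{\tau}{i}\left[\frac{e^{i(S-ux)/\tau}}{s-u}\right]_{p}^{q}
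+\frac{\tau}{i}\int_{p}^{q}\frac{s'\,e^{i(S-ux)/\tau}}{(s-u)^{2}}\,dx.
\end{equation}
Summing over the intervals, we obtain
\begin{equation}
\left|F_{\tau}^{E}(u)\right|\leq\frac{K\sqrt{\tau}}{v-u},\qquad
K\equiv\frac{1}{\sqrt{2\pi L}}
\left(2n+\frac{1}{v-c}\int_{\Omega}|s'|\,dx\right).
\label{eq:parts}
\end{equation}
Now apply the triangle inequality in $L^{2}(-\infty,c)$ to
$F_{\tau}^{\Omega}=F_{\tau}^{\Omega-E}+F_{\tau}^{E}$. Bound the first term by
(\ref{eq:plancherel}), noting that $\mu(\Omega-E)/L=G(v)$, and the second by
(\ref{eq:parts}). The result is
\begin{equation}
\sqrt{G_{\tau}(c)}\leq\sqrt{G(v)}+K\sqrt{\frac{\tau}{v-c}}.
\label{eq:key}
\end{equation}
Letting $\tau\rightarrow0$ and then $v\downarrow c$, we get
\begin{equation}
\limsup_{\tau\rightarrow0}G_{\tau}(c)\leq G(c).
\label{eq:upper}
\end{equation}

Replacing $S$ by $-S$ changes $P_{\tau}(u)$, $Y$ and $\mathcal{C}$ into
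$P_{\tau}(-u)$, $-Y$ and $-\mathcal{C}$. Hence (\ref{eq:upper}), applied to
$-S$ at the point $-c$, reads
\begin{equation}
\limsup_{\tau\rightarrow0}\left(1-G_{\tau}(c)\right)\leq\Pr(Y\geq c)=1-G(c),
\end{equation}
where the equality holds because $\mathcal{A}_{c}$ is finite. Thus
$G_{\tau}(c)\rightarrow G(c)$ for every $c\notin\mathcal{C}$.

For small $|\alpha|$ the closed interval between $u_{0}$ and $u_{0}+\alpha$
misses $\mathcal{C}$, and so
\begin{equation}
\lim_{\tau\rightarrow0}\int_{u_{0}}^{u_{0}+\alpha}P_{\tau}(u)\,du
=G(u_{0}+\alpha)-G(u_{0}).
\end{equation}
As $G'=P$ on this interval, Equations~\ref{eq:interval} and \ref{eq:main}
follow. \qed

\section{Discussion}

Table~\ref{tab:compare} lists what each of the three proofs needs in addition
to Lemma~\ref{lem:density}, which is common to all of them.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.19\linewidth}p{0.33\linewidth}p{0.36\linewidth}}
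\hline
Proof & Theorems quoted & Computations\\
\hline
Stationary phase & Stationary phase expansion with remainder bounds;
dominated convergence & Two cases; squaring of the expansion; two
integrations by parts\\[2pt]
Characteristic function & Plancherel; dominated convergence; L\'evy's
continuity theorem & Autocorrelation of $\phi$ and its limit\\[2pt]
Section~\ref{sec:proof} & Plancherel & One integration by parts\\
\hline
\end{tabular}
\caption{Ingredients of the three proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

The earlier methods give information beyond the theorem. Stationary phase
describes the pointwise oscillation of $P_{\tau}$, and the characteristic
function argument applies to rougher phases in any dimension. The theorem
itself concerns only the power in an interval of frequencies, and for this the
single inequality (\ref{eq:key}), which is explicit and valid for every
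$\tau>0$, is enough.

\appendix
\section{Proof of the Density Lemma}
\label{sec:appendix}

Let $u_{0}\notin\mathcal{C}$. Every point of $\mathcal{A}_{u_{0}}$ is an
interior point of $\Omega$ at which $s'\neq0$, and is therefore isolated in
$\mathcal{A}_{u_{0}}$. Being compact, $\mathcal{A}_{u_{0}}$ is finite.
Surround its $N\geq0$ points by disjoint open intervals
$U_{1},\ldots,U_{N}\subset\Omega$ on which $s'\neq0$. The compact set
$s(\Omega-\bigcup_{k}U_{k})$ does not contain $u_{0}$, so some open interval
$J\ni u_{0}$ misses this set and lies in every $s(U_{k})$.

Let $x_{k}:J\rightarrow U_{k}$ be the inverse of $s$ on $U_{k}$. It is
monotone and continuously differentiable, with $x_{k}'=1/S''(x_{k})$, and
$\mathcal{A}_{u}=\{x_{1}(u),\ldots,x_{N}(u)\}$ for $u\in J$. Hence
$P=\frac{1}{L}\sum_{k}|x_{k}'|$ is continuous on $J$. For $a<b$ in $J$, the
set $\{x:a<s(x)\leq b\}$ consists of $N$ disjoint intervals with end points
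$x_{k}(a)$ and $x_{k}(b)$. Therefore
\begin{equation}
G(b)-G(a)=\frac{1}{L}\sum_{k=1}^{N}\left|x_{k}(b)-x_{k}(a)\right|
=\int_{a}^{b}P(u)\,du,
\end{equation}
and $G'=P$ on $J$. \qed

\end{document}
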